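\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\half}{\tfrac12}
\newcommand{\kA}{\mathsf{A}}
\newcommand{\kB}{\mathsf{B}}
\newcommand{\kP}{\mathsf{P}}
\newcommand{\kF}{\mathsf{F}}
\newcommand{\kS}{\mathsf{S}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\Pad}{\mathrm{Pad}}

\begin{document}

\title{Adversarial Scheduling and the Convergence Time of Pavlov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Agents at the $n$ nodes of a graph play Prisoner's Dilemma with their neighbors and revise their strategies by the win-stay lose-shift rule. A scheduler decides who moves next, and that agent picks a random neighbor as its opponent.

When the playing pair is uniformly random, the time needed to reach universal cooperation depends on the graph. It is $O(n\log n)$ on the cycle and exponential on some trees and expanders of bounded degree. We study what remains of this picture under nonadaptive periodic schedulers, and prove the following.
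\begin{itemize}
\item On the cycle, under \emph{every} scheduler that repeats a fixed permutation of the agents, convergence from the worst initial configuration takes $\Theta(n\log n)$ steps. This settles a problem left open by Istrate, Marathe and Ravi, whose upper bound was exponential.
\item Suppose that each agent moves exactly $b$ times per period, where $b$ is a constant that is large enough in terms of a degree bound $\Delta$. Then on \emph{every} large connected graph of maximum degree at most $\Delta$, one ordering of the period gives convergence in $O(n\log n)$ steps, while another requires $2^{\Omega(n)}$ steps from the all-defect configuration.
\end{itemize}
Thus on graphs of bounded degree the network and the activation frequencies together do not determine whether cooperation emerges quickly. The order of the moves can force either answer.
\end{abstract}

\section{Introduction}

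A model of social dynamics explains an outcome only if it produces that outcome in a reasonable time. For this reason much of the work on the Iterated Prisoner's Dilemma with the win-stay lose-shift (or Pavlov) rule concerns the speed at which cooperation emerges. The accepted answer, suggested by the simulations of Kittock \cite{kittock} and supported by theorems of Dyer et al.\ \cite{dggij} and of Mossel and Roch \cite{mr}, is that the speed is a property of the network. Cooperation comes quickly on cycles, and exponentially slowly on complete graphs, on good expanders and on certain trees.

These results assume that the players are drawn uniformly at random. Istrate, Marathe and Ravi \cite{imr,imr2} proposed to test conclusions of this kind by handing the schedule to an adversary, and asking which features of random scheduling they really need. They found that \emph{eventual} cooperation is quite robust, as long as the adversary selects only one player and the opponent remains random. The robustness of the convergence \emph{time} was left open. Their simulations on the cycle, with the agents moving in a fixed cyclic order, were consistent with the $O(n\log n)$ bound known for random scheduling, but their proof gave only an exponential bound. They asked for a proof of the $O(n\log n)$ bound, and also raised the question of how the time depends on the topology.

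We prove the $O(n\log n)$ bound for all permutations, together with a matching lower bound. We then show that the situation changes completely once each agent may move a large constant number of times per period. On any connected graph of bounded degree, the scheduler can then obtain either fast or exponentially slow convergence. It does so without observing the configuration, without choosing anybody's opponent, and while activating all agents equally often.

\section{Preliminaries}

Graphs are simple and connected. We write $C_n$ for the cycle on $n$ nodes, and $N[v]$ for the set consisting of $v$ and its neighbors.

\subsection{Basic model}

A \emph{configuration} of a graph $G=(V,E)$ is a vector $x\in\Z_2^V$. The \emph{label} $x_v$ is $0$ if $v$ cooperates and $1$ if $v$ defects. When an edge $\{u,v\}$ is \emph{played}, both $x_u$ and $x_v$ are replaced by $x_u+x_v \pmod 2$. The only fixed point is the all-cooperate configuration $\zero$.

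One step of the dynamics is the \emph{activation} of a node $v$. The node chooses a neighbor uniformly at random, independently of all other choices, and the edge between them is played. An activation of $v$ can read or change only labels in $N[v]$.

As observed in \cite{imr}, the dynamics is linear: once all the choices are fixed, the final configuration is a $\Z_2$-linear function of the initial one. In particular, a sum of configurations is sent to $\zero$ whenever each summand is.

\subsection{The base-case results}

Under \emph{uniform matching} a uniformly random edge is played at each step. On a regular graph this is the same as activating a uniformly random node. With high probability $\zero$ is then reached in $O(n\log n)$ steps on $C_n$ \cite{dggij}. From the all-defect configuration it takes exponentially many steps on complete graphs \cite{dggij}, on caterpillars of large constant degree and on graphs of sufficiently large expansion \cite{mr}. These are the statements whose robustness we examine. Our proofs do not use them.

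\subsection{Types of scheduler}

All our schedulers are \emph{periodic node-schedulers}. Such a scheduler is given by a finite word over $V$, and it activates the nodes in that order again and again. One pass through the word is a \emph{round}. These schedulers are nonadaptive: they see neither the configuration nor the choices of the agents.

Following \cite{imr}, a scheduler is \emph{$b$-fair} if no node is activated more than $b$ times between two successive activations of another node. A $1$-fair node-scheduler repeats a fixed permutation of $V$. We call a periodic scheduler \emph{$b$-balanced} if every node occurs exactly $b$ times in its word. A $b$-balanced scheduler is $b$-fair, and its rounds have $bn$ steps. Any two $b$-balanced words are rearrangements of each other.

\subsection{Summary of results}

\begin{itemize}
\item For every $1$-fair node-scheduler on $C_n$, convergence from the worst initial configuration takes $\Theta(n\log n)$ steps, with high probability and in expectation. The constants do not depend on the permutation (Theorem~\ref{thm:cycle}).
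\item For every $\Delta$ there is a $b_0$ such that, for all $b\ge b_0$, every large connected graph of maximum degree at most $\Delta$ has two $b$-balanced schedulers with opposite behavior (Theorem~\ref{thm:balanced}). With high probability,
\begin{enumerate}
\item the first reaches $\zero$ from any configuration in $O(\log n)$ rounds;
\item the second needs $2^{\Omega(n)}$ rounds from the all-defect configuration.
\end{enumerate}
\end{itemize}

In particular the cycle can be made slow, and the bounded-degree examples of \cite{mr} can be made fast. The constants in both theorems are large, and we have not tried to optimize them.

\subsection{Related work}

The closest work is \cite{imr}; see also \cite{imr2}. It proves almost sure convergence under $1$-fair node-schedulers, and under all boundedly fair node-schedulers when the graph has a perfect matching. It also gives a $3$-fair nonadaptive scheduler that prevents convergence on a star. That example relies on leaves, whose choices are not random. Theorem~\ref{thm:balanced} needs no such feature, and applies also to graphs on which convergence is certain.

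The bound of \cite{dggij} for the cycle comes from a potential that assigns a weight to each run of defectors. Dyer and Mohanaraj \cite{dm} use a potential of this kind for a family of less forgiving rules, again under uniform matching. We borrow the idea of weighting runs. Those arguments average over the position of the next update, which is not possible for a fixed order. Our weights depend on the local structure of the permutation, and we use linearity to avoid any analysis of merging runs. Rearranging commuting updates, as we do in Lemma~\ref{lem:layers}, is a standard tool for sequential dynamical systems \cite{sds}.

Our slow scheduler is analyzed by comparison with an oriented percolation model, as are the caterpillars in \cite{mr}. The final counting step is the classical contour argument for Stavskaya's process \cite{toom} (see also \cite{durrett}), which we include for completeness. The new ingredient is that a nonadaptive scheduler can make the Pavlov dynamics simulate an \emph{invertible} dynamics, in which one bit is added to another. Walks generated by such additions were studied by Chung and Graham \cite{cg}.

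The effect of the update order has also been studied for Gibbs samplers, where it can change the mixing time by polynomial factors \cite{hdmr,gm}. That work concerns reversible updates with a common stationary distribution, and does not apply to the absorption times considered here.

\section{1-fair node-schedulers on the cycle}

\begin{theorem}\label{thm:cycle}
There is an absolute constant $K$ such that the following hold for all sufficiently large $n$ and every $1$-fair node-scheduler on $C_n$.
\begin{enumerate}
\item With probability at least $1-1/n$, the choices made in the first $K\ln n$ rounds send every initial configuration to $\zero$. Hence the expected number of steps to reach $\zero$ is $O(n\log n)$.
\item There is an initial configuration from which $\zero$ is not reached in the first $\lfloor\frac16\log_2 n\rfloor$ rounds, with probability $1-\exp(-\Omega(n^{1/6}))$.
\end{enumerate}
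\end{theorem}

The proof of (i) has three parts. We define a process in which even and odd nodes move alternately. We show that a weighted count of runs decreases in this process. Finally we show that every permutation reduces to it locally.

\subsection{The layered process}

Fix an arbitrary sequence of signs $s\in\{-1,+1\}^{\Z}$. The \emph{layered process} runs on the infinite line $\Z$, in layers $t=0,1,2,\ldots$ In layer $t$ the nodes congruent to $t$ modulo $2$ are \emph{active} and the others are \emph{passive}. Each active node chooses a random neighbor and plays against it. The order matters only when both neighbors of a passive node $j$ choose $j$. In that case $j+1$ plays first if $s_j=+1$, and $j-1$ plays first if $s_j=-1$. We say that this neighbor has \emph{priority} at $j$.

A \emph{run} of a configuration is a maximal interval of ones. We identify a nonempty interval $I$ with its indicator configuration $x$. At the start of a given layer, we call $I$ \emph{short} if it contains at most three active nodes. We now assign a weight $w(I)$ to each short interval.

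If $I$ contains no active node then $I=\{j\}$ with $j$ passive, and we set
\begin{equation}\label{eq:w0}
w(\{j\})=2400+100(s_{j+1}-s_{j-1}).
\end{equation}
Otherwise $I$ contains $k\in\{1,2,3\}$ active nodes. The passive nodes just before the first of them and just after the last of them are the \emph{flanks} of $I$. A flank may or may not belong to $I$. Let $\alpha,\beta\in\{0,1\}$ be the labels of the two flanks. Treating labels as integers, set
\begin{equation}\label{eq:w}
\begin{split}
w(I)&=W_k(\alpha,\beta)+100\sum_{j\text{ passive}}s_j\,\psi_j(x),\\
\psi_j(x)&=(x_{j-1}-x_{j+1})(4x_j-1).
\end{split}
\end{equation}
We call $W_k(\alpha,\beta)$ the \emph{main term} and the rest the \emph{sign terms}. The symmetric functions $W_k$ are given by the first three columns below. We extend them to be affine in each argument, so that an argument $\half$ stands for an independent fair bit.
\[
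\begin{array}{c|ccc|ccc}
 &\ (0,0)\ &\ (0,1)\ &\ (1,1)\ &\ (0,\half)\ &\ (1,\half)\ &\ (\half,\half)\ \\ \hline
W_1&2436&2096&2968&2266&2532&2399\\
W_2&2944&3424&3808&3184&3616&3400\\
W_3&3880&4456&4840&4168&4648&4408
\end{array}
\]
Only the two flanks contribute to the sum in (\ref{eq:w}). A flank contributes $\pm100$ if it lies outside $I$ and $\pm300$ if it lies in $I$. Hence
\begin{equation}\label{eq:range}
1696\le w(I)\le 5440
\end{equation}
for every short interval. Both the process and the weights are invariant under the reflection $j\mapsto -j$, provided $s_j$ is replaced by $-s_{-j}$.

\begin{lemma}\label{lem:drift}
Apply one layer to a short interval $I$. Then all runs $J$ of the resulting configuration are short at the start of the next layer, and
\[
\E\sum_J w(J)\le w(I)-1 .
\]
\end{lemma}

\begin{proof}
Write $x'$ for the new configuration. Its runs are weighted with the roles of active and passive nodes exchanged. Unless stated otherwise, ``active'' and ``passive'' refer to the layer being applied.

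Suppose first that $I=\{j\}$ with $j$ passive. Then $j$ keeps label $1$, and each neighbor gets label $1$ exactly when it chooses $j$. The result is a single run with $k=1$ and with independent fair flank labels. Its expected weight is $W_1(\half,\half)+100(s_{j+1}-s_{j-1})=w(I)-1$.

Now let $I$ contain $k\ge1$ active nodes.

\medskip\noindent\emph{Step 1: local outcomes.}
Each active node $c\in I$ has a left and a right \emph{side}. For a given side, let $j$ be the neighbor of $c$ and let $c'$ be the active node beyond $j$. There are five kinds of side. The table lists the new labels according to who chooses $j$. If nobody does, $j$ keeps its label.
\[
\begin{array}{c|c|c|c|c|c}
\text{kind}&\ x_cx_jx_{c'}\ &\ \text{priority at }j\ &\text{only }c&\text{only }c'&\text{both}\\
 & & &\ x'_cx'_j\ &\ x'_jx'_{c'}\ &\ x'_cx'_jx'_{c'}\\ \hline
\kA&100&c'&11&00&110\\
\kB&100&c&11&00&111\\
\kP&110&c&00&11&000\\
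\kP&110&c'&00&11&001\\
\kF&111&c&00&00&011\\
\kS&111&c'&00&00&110
\end{array}
\]
The two outermost sides, called the \emph{ends} of $I$, are of kind $\kA$, $\kB$ or $\kP$. Of two sides that face each other inside $I$, one is of kind $\kF$ and the other of kind $\kS$. At an end, $c'$ stays $0$ if it does not choose $j$, and all nodes beyond $c'$ stay $0$.

The outcome $001$ at a $\kP$ end creates the run $\{c'\}$, which we call a \emph{stray}. It is weighted by (\ref{eq:w0}).

If $c$ chooses $j$ and $x'_c=1$, then also $x'_j=1$. We then say that $c$ has an \emph{arm} on that side. The arm consists of $c$, $j$ and, if $x'_{c'}=1$, also $c'$. For a side of kind $X$, let $q_X$ be the probability of an arm given that $c$ chooses $j$. Let $y_X$ be the probability that $x'_{c'}=1$ given an arm. From the table,
\[
q_{\kA}=q_{\kB}=1,\quad q_{\kS}=\half,\quad q_{\kP}=q_{\kF}=0,\qquad
y_{\kB}=\half,\quad y_{\kA}=y_{\kS}=0 .
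\]
Put $y_{\kP}=y_{\kF}=0$. The far end of an arm is always the end of a run.

\medskip\noindent\emph{Step 2: the main terms.}
There are $k+1$ passive nodes adjacent to active nodes of $I$: the two flanks and $k-1$ \emph{inner} nodes. For each such node $j$, form the union of
\begin{itemize}
\item the arms of its neighbors that point away from $j$;
\item the node $j$, if $j\in I$ and no active node of $I$ chooses $j$;
\item in the latter case, a neighbor of $j$ outside $I$ that chooses $j$.
\end{itemize}
By Step 1 this union is either empty or a run, which we call the run \emph{based at} $j$. Every run other than a stray is based at exactly one node. The run based at $j$ contains at most three nodes that are active in the next layer, namely $j$ and $j\pm2$. So all new runs are short.

Let $j$ be a flank, and let $Y$ be the kind of the side facing away from $j$ of its active neighbor in $I$. There is a run based at $j$ only if that neighbor does not choose $j$. The expected main term of this run is $f_0(Y)$ if $j\notin I$ and $f_1(Y)$ if $j\in I$, where
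\[
f_0(Y)=\half\, q_YW_1(1,y_Y),\qquad
f_1(Y)=\half\bigl[(1-q_Y)W_1(\half,0)+q_YW_2(\half,y_Y)\bigr].
\]
Let $j$ be an inner node, and let $X,Y$ be the kinds of the sides of its two neighbors that face away from $j$. If both neighbors choose $j$, no run is based at $j$. If exactly one does, the run is the arm of the other, when that arm exists. If neither does, the run consists of $j$ and up to two arms, which are independent. The expected main term is therefore
\begin{align*}
g(X,Y)=\tfrac14\bigl[\,&q_XW_1(1,y_X)+q_YW_1(1,y_Y)+(1-q_X)(1-q_Y)W_1(0,0)\\
&+q_X(1-q_Y)W_2(y_X,0)+(1-q_X)q_YW_2(0,y_Y)\\
&+q_Xq_YW_3(y_X,y_Y)\bigr].
\end{align*}
The function $g$ is symmetric. The values we need are these.
\[
\begin{array}{c|cccc}
Y&\kA&\kB&\kS&\kP\text{ or }\kF\\ \hline
f_0(Y)&1048&1266&524&0\\
f_1(Y)&\ 1592\ &\ 1700\ &\ 1362.5\ &1133\\
g(\kA,Y)&2018&2199&1639&1260\\
g(\kB,Y)&2199&2368&1814&1429\\
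g(\kP,Y)&1260&1429&934.5&609
\end{array}
\]

\medskip\noindent\emph{Step 3: the sign terms.}
The sign terms of the new runs other than strays add up to $100\sum_{c\text{ active}}s_c\psi_c(x')$. Indeed, a stray contributes nothing to this sum. Also, the nodes $c-1,c,c+1$ meet two runs only when their labels are $101$, and then the two contributions cancel and $\psi_c(x')=0$. So the expected total of the sign terms is at most $100\sum_c|\E\psi_c(x')|$.

Let $c'$ be the active node beyond an end of $I$, and $j$ the flank at that end. Then $\psi_{c'}(x')=\pm x'_j(4x'_{c'}-1)$, with a sign that depends only on which end it is. We have $x'_j=1$ with probability $\half$. Given this, $4x'_{c'}-1$ has mean $-1$ at an $\kA$ end and mean $+1$ at a $\kB$ or $\kP$ end. Thus $|\E\psi_{c'}(x')|=\half$. For active nodes farther from $I$ the term vanishes.

For a side of kind $X$ of an active node $c\in I$, define
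\begin{align*}
\mu_X&=\E[\,x'_j\mid c\text{ does not choose }j\,],\\
\lambda_X&=\E[\,4x'_c-1\mid c\text{ chooses }j\,],\\
\nu_X&=\E[\,x'_j(4x'_c-1)\mid c\text{ chooses }j\,].
\end{align*}
By Step 1, the triple $(\mu_X,\lambda_X,\nu_X)$ is $(0,3,3)$ for $\kA$ and $\kB$, $(1,-1,0)$ for $\kP$, $(\half,-1,-\half)$ for $\kF$, and $(\half,1,\frac32)$ for $\kS$. Given the choice of $c$, the outcomes on its two sides are independent. So if its left side has kind $X$ and its right side has kind $Y$, then
\[
\E\psi_c(x')=\half\bigl[(\mu_X\lambda_Y-\nu_Y)-(\mu_Y\lambda_X-\nu_X)\bigr].
\]
Substitution gives
\begin{equation}\label{eq:psi}
100\,|\E\psi_c(x')|=
\begin{cases}
100&\text{if }\{X,Y\}=\{\kA,\kF\}\text{ or }\{\kB,\kF\},\\
50&\text{if }\{X,Y\}=\{\kS,\kF\},\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: the ends.}
For each end of $I$, take the $50$ due to the node $c'$ in Step 3, add the expected weight of a stray at $c'$, and subtract the sign term of $w(I)$ at the flank. We claim that for an end of kind $X$ the result is at most $\kappa(X)$, where
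\[
\kappa(\kA)=150,\qquad\kappa(\kB)=-50,\qquad\kappa(\kP)=350 .
\]
By symmetry it is enough to consider the right end, with flank $j$. For kinds $\kA$ and $\kB$ there is no stray, and the sign terms are $-100$ and $+100$ respectively. For kind $\kP$ with $s_j=-1$ there is no stray, and the sign term is $-300$. For kind $\kP$ with $s_j=+1$ the sign term is $+300$, and a stray appears with probability $\frac14$. Its weight is $2400+100(s_{j+2}-s_j)\le2400$, so the result is at most $50+600-300$.

\medskip\noindent\emph{Step 5: the total.}
Let the left and right ends have kinds $X$ and $Y$. Let $\Sigma$ be the sum of the $k+1$ expected main terms of Step 2, the $k$ quantities (\ref{eq:psi}), and $\kappa(X)+\kappa(Y)$. We have shown that
\[
\E\sum_Jw(J)-w(I)\le\Sigma-W_k(\alpha,\beta).
\]
Write $f_X=f_1$ if $X=\kP$, and $f_X=f_0$ if $X\in\{\kA,\kB\}$. For $k=1$,
\[
\Sigma=f_X(Y)+f_Y(X)+\kappa(X)+\kappa(Y).
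\]
For $k\ge2$, consider an outermost active node, with end of kind $X$ and with other side of kind $Z\in\{\kF,\kS\}$. Let $H(X,Z)$ be the sum of $f_X(Z)$, $\kappa(X)$ and the quantity (\ref{eq:psi}) for that node:
\[
\begin{array}{c|ccc}
X&\kA&\kB&\kP\\ \hline
H(X,\kS)&\ 674\ &\ 474\ &\ 1712.5\\
H(X,\kF)&250&50&1483
\end{array}
\]
Let a bar exchange $\kF$ and $\kS$. For $k=2$ there is a $Z\in\{\kF,\kS\}$ such that
\[
\Sigma=H(X,Z)+H(Y,\bar Z)+g(X,Y).
\]
For $k=3$, let the middle active node have left side of kind $Z$ and right side of kind $Z'$. Then
\[
\Sigma=H(X,\bar Z)+H(Y,\bar Z')+g(X,Z')+g(Y,Z)+50\cdot\mathbf{1}[Z\ne Z'].
\]
Maximizing over $Z$ and $Z'$ gives the following values of $\Sigma$. Each group is followed by the main term of $w(I)$ with which it must be compared.
\[
\begin{array}{c||ccc|c||cc|c||c|c}
k&\kA\kA&\kA\kB&\kB\kB&W_k(0,0)&\kA\kP&\kB\kP&W_k(0,1)&\kP\kP&W_k(1,1)\\ \hline
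1&\,2396\,&\,2414\,&\,2432\,&2436&\,2092\,&\,2000\,&2096&2966&2968\\
2&2942&2923&2892&2944&3417&3386&3424&\,3804.5\,&3808\\
3&3873&3848&3817&3880&4455&4430&4456&4835&4840
\end{array}
\]
For example, the entry for $k=3$ and ends $\kA\kP$ is attained at $Z=\kF$, $Z'=\kS$, and equals $674+1483+1639+609+50=4455$. In every case $\Sigma\le W_k(\alpha,\beta)-1$. \qed
\end{proof}

Put $\theta=1-1/5440$.

\begin{lemma}\label{lem:decay}
For every sequence of signs, the layered process started from a short interval is nonzero after $t$ layers with probability at most $4\theta^t$.
\end{lemma}

\begin{proof}
We show by induction on $t$, for both parities of the first layer, that the probability is at most $\theta^tw(I)/1696$. By (\ref{eq:range}) this is true for $t=0$, and it implies the lemma.

After one layer the configuration is the sum of its runs. By linearity, it is nonzero $t$ layers later only if one of these runs, evolved alone with the same choices, is nonzero then. Those choices are independent of the first layer. By the union bound, the induction hypothesis, Lemma~\ref{lem:drift} and (\ref{eq:range}), the probability is at most
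\[
\frac{\theta^t}{1696}\,\E\sum_Jw(J)\le\frac{\theta^t(w(I)-1)}{1696}\le\frac{\theta^{t+1}w(I)}{1696}.
\]
This completes the induction. \qed
\end{proof}

\subsection{From permutations to layers}

Under a permutation, defection may travel around the whole cycle in a single round. The next lemma avoids this difficulty by measuring time differently at different nodes.

\begin{lemma}\label{lem:layers}
Let $t\ge1$ and $n\ge4t+7$. Under any $1$-fair node-scheduler on $C_n$, a configuration with a single $1$ is nonzero after $2t+2$ rounds with probability at most $4\theta^t$.
\end{lemma}

\begin{proof}
Let $\pi$ be the permutation and put $m=2t+2$. Number the nodes along the cycle so that the $1$ is at node $0$. The nodes $-m-1,\ldots,m+1$ are distinct. Define $h$ on $[-m,m]$ by $h(0)=0$ and by the rule that $h(v)=h(u)+1$ whenever $|u-v|=1$ and $u$ precedes $v$ in $\pi$. Then $h(v)\equiv v\pmod2$ and $|h(v)|\le m$.

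Extend the schedule to all rounds $r\in\Z$, the true first round being $r=0$. For $v\in[-m,m]$, assign the activation of $v$ in round $r$ to layer $h(v)+2r$. This assignment has the following properties.
\begin{itemize}
\item The activations of two adjacent nodes occur in the order of their layers.
\item Activations of $j-1$ and $j+1$ in different layers also occur in the order of their layers, because $j$ has an activation in a layer between them.
\item If activations of $j-1$ and $j+1$ lie in the same layer, their round numbers differ by an amount that does not depend on the layer. So the same node comes first in every layer.
\end{itemize}
The last property defines $s_j$ for $|j|<m$. Choose the remaining signs arbitrarily.

Consider the following experiment. Start from $\zero$ and execute rounds $-m,\ldots,m-1$, omitting all activations of nodes outside $[-m,m]$. Just before round $0$, set the label of node $0$ to $1$. Assign this insertion to layer $-1$. The activations of the nodes $-1,0,1$ in layers below $-1$ precede the insertion, and those in layers above $-1$ follow it.

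Now sort the events of the experiment by layer, keeping the original order within each layer. By the properties above, any two events that can touch a common node keep their relative order. Hence every event reads and writes the same labels in both orders.

In the sorted order all labels are $0$ before layer $-1$. After that layer, the ones form an interval that contains $0$ and lies in $[-1,1]$. Each of the layers $0,\ldots,t-1$ contains an activation of every node of $[-m,m]$ of the appropriate parity, since $|h|\le m$. A layer spreads the ones by at most two positions in each direction, so during these layers they stay in $[-2t-1,2t+1]=[-m+1,m-1]$. These layers therefore form a copy of the layered process. By Lemma~\ref{lem:decay}, it reaches $\zero$ with probability at least $1-4\theta^t$.

On this event the experiment ends in $\zero$, and no node outside $[-m+1,m-1]$ ever has label $1$. Both facts hold in the original order as well. The omitted activations touch only nodes outside $[-m+1,m-1]$, so restoring them changes nothing. From round $0$ on, the restored experiment is the process in the statement. \qed
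\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:cycle}.}
(i) Let $t=\lceil5440\ln(4n^2)\rceil$, so that $4\theta^t\le n^{-2}$. For large $n$ we have $n\ge4t+7$. By Lemma~\ref{lem:layers} and the union bound, with probability at least $1-1/n$ the first $2t+2$ rounds send all $n$ unit vectors to $\zero$. By linearity they then send every configuration to $\zero$. Successive groups of $2t+2$ rounds use independent choices, which gives the bound on the expectation.

(ii) Take $\lfloor n/5\rfloor$ disjoint windows of five consecutive nodes. Number the nodes of a window $-2,\ldots,2$, in the direction for which the three middle nodes are activated in the cyclic order $-1,1,0$. Suppose that in each round the nodes $\pm2$ choose their neighbors outside the window, the nodes $\pm1$ choose $0$, and node $0$ chooses $-1$. Then no other play touches the three middle nodes, and their three activations act by
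\[
111\ \longrightarrow\ 001\ \longrightarrow\ 011\ \longrightarrow\ 111 .
\]
Start each window at the point of this cycle that corresponds to the beginning of a round. A window makes the prescribed choices for $R$ rounds with probability $2^{-5R}$, independently of the other windows. For $R=\lfloor\frac16\log_2n\rfloor$ this is at least $n^{-5/6}$. So the probability that no window does so is at most $\exp(-\lfloor n/5\rfloor n^{-5/6})$. \qed

\section{The power of balanced node-schedulers}

One might expect Theorem~\ref{thm:cycle} to extend to every nonadaptive scheduler of bounded fairness, at least when all agents are activated equally often. It does not, and the reason has nothing to do with the cycle.

\begin{theorem}\label{thm:balanced}
For every $\Delta\ge2$ there are constants $b_0$, $n_0$ and $\gamma>0$ with the following property. Let $G$ be a connected graph with $n\ge n_0$ nodes and maximum degree at most $\Delta$, and let $b\ge b_0$.
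\begin{enumerate}
\item There is a $b$-balanced scheduler under which, from any initial configuration, $\zero$ is reached within $\lceil2\log_2n\rceil$ rounds with probability at least $1-1/n$.
\item There is a $b$-balanced scheduler under which, from the all-defect configuration, $\zero$ is reached within $2^{\gamma n}$ rounds with probability at most $2^{-\gamma n}$.
\end{enumerate}
\end{theorem}

Both schedulers use the same elementary device. A \emph{burst} of length $\ell$ at a node $z$ consists of $\ell$ consecutive activations of $z$. It \emph{covers} the nodes of $N[z]$ and touches no others. It \emph{succeeds} if, during some stretch of consecutive activations, $z$ goes through all its neighbors and chooses each of them twice in a row. Playing an edge twice sets both its labels to $0$. So a successful burst leaves all of $N[z]$ at $0$, whatever the labels were before. Different bursts succeed independently, and each fails with probability at most
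\[
\eta_\ell=\bigl(1-\Delta^{-2\Delta}\bigr)^{\lfloor \ell/(2\Delta)\rfloor},
\]
which tends to $0$ as $\ell$ grows.

\subsection{A fast scheduler}

\noindent{\bf Proof of Theorem~\ref{thm:balanced}(i).}
A round consists of a burst of length $b$ at every node, in any fixed order. Take $b$ so large that $(\Delta+1)\eta_b\le\half$.

Suppose that some node $u_1$ has label $1$ after $R$ rounds. The last burst that covered $u_1$ must have failed, and some node $u_2$ covered by it had label $1$ when it began. The last earlier burst that covered $u_2$ must also have failed, and so on. Every node is covered in every round, so the $i$-th burst found in this way lies in round $R-i+1$ or later. We thus obtain $R$ distinct failed bursts. They are determined by $u_1,\ldots,u_R$, for which there are at most $n(\Delta+1)^{R-1}$ possibilities. The probability of not being at $\zero$ is therefore at most $n(\Delta+1)^{R-1}\eta_b^R\le n2^{-R}$. \qed

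\subsection{A slow scheduler}

The idea is easiest to see on a cycle. Let the consecutive nodes $0,\ldots,4$ have labels $x,0,0,0,y$, and activate $1,2,2,3$. Whatever these nodes choose, node $0$ keeps the label $x$, and node $4$ ends with $y$ or with $x+y$. Both outcomes are invertible maps of $(x,y)$, so they cannot turn a nonzero pair into a zero pair. A long burst at node $2$ then almost certainly restores the three zeros, without touching nodes $0$ and $4$.

The proof of Theorem~\ref{thm:balanced}(ii) develops this idea in three steps:
\begin{enumerate}
\item we find places in an arbitrary graph where labels can be stored in this way;
\item we use random additions to make the stored labels of a bounded region almost uniform among the nonzero vectors;
\item we arrange the regions in a ring, so that each one repairs the next.
\end{enumerate}

Call a node $v$ \emph{minimal} if no node $u$ has $N[u]\subsetneq N[v]$. Fix a maximal set of minimal nodes at pairwise distance at least $4$, and call its members \emph{anchors}. The \emph{register} of an anchor $v$ is
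\[
K(v)=\{u: N[u]=N[v]\}.
\]
It contains $v$ and is contained in $N[v]$. A node is a \emph{memory} node if it lies in a register. It is \emph{free} if it lies in $N[v]$ for no anchor $v$. Two anchors are \emph{linked} if some shortest path $u_0,\ldots,u_k$ between them has $k\le9$ and has $u_2,\ldots,u_{k-2}$ free. Such a path has $k\ge4$.

\begin{lemma}\label{lem:anchors}
The following hold.
\begin{enumerate}
\item The activation of a free node touches no memory node. For an anchor $v$, the activation of a node of $N[v]$ touches no memory node outside $K(v)$.
\item Every non-memory node lies in $N[z]$ for some free node $z$.
\item There are at least $n/(\Delta+1)^4$ anchors. The links form a connected graph on them, of maximum degree at most $D=(\Delta+1)^9$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A node $u\in K(v)$ can be touched only by activations of nodes in $N[u]=N[v]$. The sets $N[v]$ of different anchors are disjoint.

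(ii) If the node $u$ is free, take $z=u$. Otherwise $u\in N[v]\setminus K(v)$ for an anchor $v$. Since $v$ is minimal, there is a node $z\in N[u]\setminus N[v]$. It is at distance $2$ from $v$, and hence at distance at least $2$ from every other anchor. So $z$ is free.

(iii) For every node $u$ there is a minimal node $u'$ with $N[u']\subseteq N[u]$, and then $u'\in N[u]$. Every minimal node is within distance $3$ of an anchor. So every node is within distance $4$ of an anchor, which gives the count. The degree bound holds because linked anchors are within distance $9$.

Split the anchors into two nonempty classes, and assign each node to a nearest anchor. Some edge of $G$ joins nodes assigned to different classes, so the distance $k$ between the classes is at most $9$. Let $u_0,\ldots,u_k$ be a path that realizes it. Suppose that some $u_i$ with $2\le i\le k-2$ lies in $N[v]$ for an anchor $v$. Then $v$ is at distance less than $k$ from both $u_0$ and $u_k$, and one of these is not in the class of $v$. This contradicts the choice of $k$. So $u_0$ and $u_k$ are linked, and the graph of links is connected. \qed
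\end{proof}

Fix a spanning tree $\mathcal T$ of the graph of links. For a set $U$ of anchors, let $K(U)$ be the union of their registers.

\begin{lemma}\label{lem:mix}
Let $U$ be the vertex set of a subtree of $\mathcal T$ with $2\le|U|\le M$, and let $\varepsilon>0$. There is a word $\Mix(U)$ with the following properties.
\begin{enumerate}
\item Its length is bounded in terms of $\Delta$, $M$ and $\varepsilon$, and it contains only nodes within distance $6$ of $U$.
\item It never touches a memory node outside $K(U)$.
\item Apply it to any configuration that is nonzero on $K(U)$. Then the distribution of the new labels on $K(U)$ is within total variation distance $\varepsilon$ of the uniform distribution on $\Z_2^{K(U)}\setminus\{\zero\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ and $v'$ be linked by the path $v=u_0,\ldots,u_k=v'$. A \emph{transfer} from $v$ to $v'$ has two parts. The first is a burst of length $\ell$ at each free node within distance $2$ of the path. The second is the word
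\[
u_1,\ u_2,\ u_2,\ u_3,\ \ldots,\ u_{k-1},
\]
in which only $u_2$ is repeated. By Lemma~\ref{lem:anchors}(i), the only activations of the transfer that can touch memory are that of $u_1$, which can touch $K(v)$, and that of $u_{k-1}$, which can touch $K(v')$. The nodes $u_1$ and $u_{k-1}$ have free neighbors, so they are not memory nodes.

Suppose that all the bursts succeed. By Lemma~\ref{lem:anchors}(ii), every non-memory node of $N[u_1]\cup\cdots\cup N[u_{k-1}]$ is covered by one of them. All these nodes therefore have label $0$ when the second part begins. In particular the activation of $u_1$ does not change the label of its partner.

If that partner is not a memory node, these nodes keep label $0$ until the last activation, and the memory is unchanged. If the partner is $a\in K(v)$, then just before the last activation each of these nodes has label $0$ or $x_a$, and which of the two is determined by the choices alone. The last activation either misses the memory or adds the label of $u_{k-1}$ to one node of $K(v')$.

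So the $k$ choices of the second part determine a map on the memory. This map is either the identity or an \emph{addition}
\[
x_{a'}\leftarrow x_{a'}+x_a,\qquad a\in K(v),\quad a'\in K(v').
\]
The identity is obtained whenever $u_1$ chooses $u_2$. The displayed addition is obtained when the successive choices are $a,u_1,u_3,\ldots,u_{k-1},a'$. Hence each of these maps has probability at least $\Delta^{-9}$.

A \emph{pass} consists of one transfer in each direction along each edge of $\mathcal T$ inside $U$. Consider the ideal Markov chain on $\Z_2^{K(U)}\setminus\{\zero\}$ whose step applies, in order, the maps determined by the second parts of one pass. Additions are linear involutions, so the uniform distribution is stationary. With probability at least $\Delta^{-18M}$ a step performs exactly one prescribed addition, and the same bound holds for performing none.

The available additions connect all the nodes of $K(U)$, of which there are at most $M'=M(\Delta+1)$. By repeatedly adding a $1$ to a $0$, any nonzero vector can be turned into the all-ones vector with at most $M'$ additions. These additions can be reversed. So in $2M'$ steps the ideal chain moves from any state to any state with probability at least $\Delta^{-36MM'}$. It is therefore within $\varepsilon/2$ of uniform after a number of steps bounded in terms of $\Delta$, $M$ and $\varepsilon$.

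Let $\Mix(U)$ consist of that many passes. The number of bursts in it is bounded independently of $\ell$. Choose $\ell$ so that they all succeed with probability at least $1-\varepsilon/2$. When they do, the memory follows the ideal chain, which proves (iii). Properties (i) and (ii) follow from the construction. \qed
\end{proof}

The last ingredient is the contour estimate for Stavskaya's process on a ring, in a form that allows dependent faults.

\begin{lemma}\label{lem:contour}
Let $N\ge3$. Suppose that each site $i\in\Z_N$ is, at random, \emph{live} or \emph{dead} at each time $r\ge0$, and that a random set of pairs $(i,r)$ with $r\ge1$ is declared \emph{faulty}. Assume that:
\begin{enumerate}
\item all sites are live at time $0$;
\item if $i$ is dead at time $r\ge1$ and $(i,r)$ is not faulty, then $i$ and $i+1$ are both dead at time $r-1$;
\item for every finite set $F$ of pairs, all pairs in $F$ are faulty with probability at most $54^{-|F|}$.
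\end{enumerate}
Then all sites are dead at time $2^N$ with probability at most $2^{-N}$.
\end{lemma}

\begin{proof}
Put $R=2^N$. Form a directed graph on $\Z_N\times\{0,\ldots,R\}$ with three types of arc:
\begin{itemize}
\item \emph{down} arcs $(i,r)\to(i,r-1)$, of displacement $0$;
\item \emph{up} arcs $(i+1,r-1)\to(i,r)$, of displacement $-1$;
\item \emph{fault} arcs $(i,r)\to(i+1,r)$, of displacement $+1$, present only if $(i,r)$ is faulty.
\end{itemize}
We claim that if $i$ is dead at time $r$, there is a walk from $(i,r)$ to $(i+1,r)$ of total displacement $1$. For $r=0$ there is nothing to prove. If $(i,r)$ is faulty, use its fault arc. Otherwise go down to $(i,r-1)$, use (ii) and induction twice to reach $(i+2,r-1)$, and go up to $(i+1,r)$.

If all sites are dead at time $R$, these walks join into a closed walk of displacement $N$. Decompose it into simple directed cycles. One of them has positive displacement, which must be $jN$ for some $j\ge1$. If this cycle has $k$ down arcs, then it has $k$ up arcs and $jN+k$ fault arcs, and the fault arcs belong to distinct pairs. It is determined by the tail of one fault arc and by its sequence of arc types. By (iii), the probability that such a cycle exists is at most
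\[
NR\sum_{j\ge1}\sum_{k\ge0}3^{jN+3k}\,54^{-(jN+k)}\le4NR\cdot18^{-N}=4N\cdot9^{-N}\le2^{-N},
\]
as required. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:balanced}(ii).}
Let $L$ be a large integer, to be fixed below in terms of $\Delta$.

\medskip\noindent\emph{Blocks.}
Partition $\mathcal T$ into subtrees, called \emph{blocks}, with between $L$ and $(D+1)L$ anchors each. To do so, root $\mathcal T$. While at least $L$ anchors remain, take a lowest vertex whose remaining subtree has at least $L$ anchors, and remove that subtree. It has at most $DL$ anchors. Join what is left at the end to an adjacent block.

Contracting the blocks gives a tree of maximum degree at most $d=D(D+1)L$. Its number of vertices satisfies
\[
N\ge\gamma n,\qquad\text{where }\ \gamma=\frac1{(\Delta+1)^4(D+1)L}.
\]
Choose $n_0$ so that $N\ge3$. By a theorem of Sekanina \cite{sekanina} and Karaganis \cite{karaganis}, the vertices of a connected graph with at least three vertices can be ordered cyclically so that consecutive ones are at distance at most $3$. Let $B_i$, $i\in\Z_N$, be such an ordering of the blocks. Let $U_i$ be the union of the at most four blocks on the path from $B_i$ to $B_{i+1}$ in the contracted tree. A given block lies in $U_i$ for at most $Q=(d+1)^3$ indices $i$, because $B_i$ must be within distance $3$ of it.

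\medskip\noindent\emph{The scheduler.}
Apply Lemma~\ref{lem:mix} with $M=4(D+1)L$ and $\varepsilon=2^{-L}$. A round consists of the $N$ \emph{stages}
\[
\Mix(U_i)\ \ \Pad_i\ \ \Mix(U_i),\qquad i=0,\ldots,N-1,
\]
followed by a final word. By Lemma~\ref{lem:mix}(i) and the bound $Q$, the total number of occurrences of any node in the $2N$ words $\Mix$ is bounded in terms of $\Delta$ and $L$. Let $b_0$ be at least this bound, and large enough for part (i) of the theorem.

The word $\Pad_i$ lists the nodes of $\bigcup_{v\in B_i}N[v]$, each as often as is needed to bring its number of occurrences in the round to exactly $b$. The final word does the same for the free nodes. The scheduler is thus $b$-balanced. By Lemma~\ref{lem:anchors}(i), $\Pad_i$ touches no memory outside $K(B_i)$, and the final word touches no memory at all. So stage $i$ never touches memory outside $K(U_i)$.

\medskip\noindent\emph{Failures.}
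Call a block $B$ \emph{live} if some node of $K(B)$ has label $1$, and \emph{dead} otherwise. An execution of stage $i$ \emph{fails} if some block in $U_i$ is live before it and some block in $U_i$ is dead after it. We claim that, conditionally on the entire past, it fails with probability at most $\delta=7\cdot2^{-L}$.

A uniformly random nonzero vector vanishes on $L$ given coordinates with probability at most $2^{-L}$. Suppose that some block in $U_i$ is live. After the first $\Mix(U_i)$, the block $B_{i+1}$ is then live except with probability $2^{-L}+\varepsilon$. The word $\Pad_i$ does not touch its registers. If it is live, the second $\Mix(U_i)$ leaves all blocks in $U_i$ live, except with probability $4\cdot2^{-L}+\varepsilon$. This proves the claim. By successive conditioning, any $k$ given executions of stages all fail with probability at most $\delta^k$.

\medskip\noindent\emph{Comparison.}
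We check the hypotheses of Lemma~\ref{lem:contour}. Site $i$ is live at time $r$ if $B_i$ is live after $r$ rounds. The pair $(i,r)$ is faulty if, in round $r$, some stage $j$ fails for which $U_j$ contains $B_i$ or $B_{i+1}$. Hypothesis (i) holds because all agents defect initially.

For (ii), suppose that $(i,r)$ is not faulty and that $B_i$ or $B_{i+1}$ is live after round $r-1$. That block is still live after each stage of round $r$ that precedes stage $i$, since such a stage either does not touch its registers or does not fail. Stage $i$ then makes $B_i$ live. For the same reason as before, $B_i$ is still live at the end of the round.

For (iii), suppose that all pairs in a set $F$ are faulty, and select for each of them a failed execution that is responsible. There are at most $(2Q)^{|F|}$ possible selections. One execution can be responsible for at most $8$ pairs, so each selection involves at least $|F|/8$ distinct executions. The probability is therefore at most $(2Q\delta^{1/8})^{|F|}$. Since $Q$ is polynomial in $L$ and $\delta$ is exponentially small in $L$, we can fix $L=L(\Delta)$ so that $2Q\delta^{1/8}\le1/54$.

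If $\zero$ is reached within $2^N$ rounds, then all blocks are dead at time $2^N$. By Lemma~\ref{lem:contour} this has probability at most $2^{-N}$. As $N\ge\gamma n$, the theorem follows. \qed

\section{Discussion of Results and Conclusions}

Our results can be read as an application of the adversarial program of \cite{imr} to the convergence time.

\begin{enumerate}
\item {\bf The statement under test.} Under uniform matching, cooperation emerges in $O(n\log n)$ steps on the cycle, and in exponential time on certain other graphs of bounded degree.

\item {\bf What is not needed.} Fast convergence on the cycle does not require the moving agent to be random. By Theorem~\ref{thm:cycle}, random opponents suffice when the agents take turns in any fixed order.

\item {\bf What is not sufficient.} Bounded fairness, nonadaptiveness, random opponents and equal activation frequencies do not preserve the statement, even in combination. By Theorem~\ref{thm:balanced}, schedulers with all four properties can make any large connected graph of bounded degree fast, and can also make it exponentially slow.

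\item {\bf How the statement should be read.} The distinction between fast and slow networks of bounded degree is relative to the schedule. Eventual cooperation behaves differently: it holds under every boundedly fair node-scheduler on graphs with a perfect matching \cite{imr}.
\end{enumerate}

Three questions remain open. First, the two theorems show that there is a smallest $b\ge2$ for which $b$-balanced schedulers can make the cycle exponentially slow, but we do not know its value. Second, Theorem~\ref{thm:cycle} concerns only cycles, and we do not know whether a single permutation can change the convergence time exponentially on other graphs of bounded degree. Third, our constants depend on $\Delta$, and it would be interesting to know whether Theorem~\ref{thm:balanced}(ii) holds on all connected graphs with one value of $b$.

\begin{thebibliography}{99}

\bibitem{cg} F.~Chung and R.~Graham. Stratified random walks on the $n$-cube. \emph{Random Structures and Algorithms}, 11:199--222, 1997.

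\bibitem{durrett} R.~Durrett. Oriented percolation in two dimensions. \emph{Annals of Probability}, 12:999--1040, 1984.

\bibitem{dggij} M.~Dyer, L.~A. Goldberg, C.~Greenhill, G.~Istrate and M.~Jerrum. Convergence of the iterated prisoner's dilemma game. \emph{Combinatorics, Probability and Computing}, 11:135--147, 2002.

\bibitem{dm} M.~Dyer and V.~Mohanaraj. The iterated prisoner's dilemma on a cycle. arXiv:1102.3822, 2011.

\bibitem{gm} J.~Gaitonde and E.~Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136, 2024.

\bibitem{hdmr} B.~He, C.~De~Sa, I.~Mitliagkas and C.~R\'e. Scan order in Gibbs sampling: models in which it matters and bounds on how much. arXiv:1606.03432, 2016.

\bibitem{imr} G.~Istrate, M.~V. Marathe and S.~S. Ravi. Adversarial scheduling in evolutionary game dynamics. arXiv:0812.1194, 2008.

\bibitem{imr2} G.~Istrate, M.~V. Marathe and S.~S. Ravi. Adversarial scheduling in discrete models of social dynamics. \emph{Mathematical Structures in Computer Science}, 22, 2012.

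\bibitem{karaganis} J.~J. Karaganis. On the cube of a graph. \emph{Canadian Mathematical Bulletin}, 11:295--296, 1968.

\bibitem{kittock} J.~E. Kittock. Emergent conventions and the structure of multi-agent systems. In L.~Nadel and D.~Stein, editors, \emph{1993 Lectures in Complex Systems}. Addison-Wesley, 1995.

\bibitem{sds} H.~S. Mortveit and C.~M. Reidys. \emph{An Introduction to Sequential Dynamical Systems}. Springer, 2008.

\bibitem{mr} E.~Mossel and S.~Roch. Slow emergence of cooperation for win-stay lose-shift on trees. \emph{Machine Learning}, 67:7--22, 2007. arXiv:math/0509576.

\bibitem{sekanina} M.~Sekanina. On an ordering of the set of vertices of a connected graph. \emph{Publications of the Faculty of Science, University of Brno}, 412:137--142, 1960.

\bibitem{toom} A.~L. Toom. A family of uniform nets of formal neurons. \emph{Soviet Mathematics Doklady}, 9:1338--1341, 1968.

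\end{thebibliography}

\end{document}
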